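# HOW MANY PROJECTION ANGLES DOES A NEURAL NET NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies nets with one hidden layer whose $N$ nodes share $K$ input directions. The nodes are steps ($k=0$) or rectified powers $\max(t,0)^k$, and the targets form the corresponding variation class on the unit ball of $\mathbb R^n$, with $n\ge2$ and $k$ fixed. We show that the worst-case $\mathcal L_2$ error has exact order
$$K^{-\frac12-\frac{2k+1}{2(n-1)}}+N^{-\frac12-\frac{2k+1}{2n}} .$$
When $N$ is unlimited, the same exponent of $K$ holds, up to an arbitrarily small loss, in the uniform norm for $k\ge1$, and in $\mathcal L_p$, $2\le p<\infty$, for $k=0$. The uniform construction combines polynomial partitioning of the directions with repeated use of the inverse Radon transform.

---

Carroll and Dickinson [1] build a net by sampling the inverse Radon transform at $K$ angles and fitting a block of sigmoids to each filtered projection. They contrast this with the customary net, which spends a new angle on every node, and they observe in an example that accuracy is limited by the number of angles rather than by the size of the blocks. We ask how the two resources trade against each other when both are used optimally.

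Let $\sigma_0$ be the indicator of $t>0$, and let $\sigma_k(t)=t^k\sigma_0(t)$ for integers $k\ge1$. A net with $K$ blocks and $N$ nodes has the form
$$O(\mathbf x)=\sum_{i=1}^K\sum_{j=1}^{m_i}c_{ij}\,\sigma_k(\mathbf u_i\cdot\mathbf x-\beta_{ij}),\qquad \sum_i m_i\le N,$$
with no restriction on its weights. Each block is a *ridge function* $g(\mathbf u_i\cdot \mathbf x)$, and we call $g$ its *profile*. The targets are the functions on the unit ball $\mathcal B\subset\mathbb R^n$ in the *variation class*
$$\mathcal V_k=\Big\{\int_{\mathbf S^{n-1}\times[-2,2]}\sigma_k(\mathbf u\cdot\mathbf x-\beta)\,d\mu(\mathbf u,\beta)\ :\ \|\mu\|\le1\Big\},$$
where $\|\mu\|$ is the total variation of the signed measure $\mu$. These are back-projections whose angular distribution may be arbitrarily singular. Write
$$E_p(K,N)=\sup_{f\in\mathcal V_k}\ \inf_O\|f-O\|_{\mathcal L_p(\mathcal B)},\qquad s=k+\tfrac12 ,$$
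and let $N=\infty$ mean that any finite number of nodes is allowed.

The case $K=N$ is well understood. Barron [2] obtained the rate $N^{-1/2}$ by sampling. Makovoz [3], for $k=0$, and Siegel and Xu [4], for all $k$, obtained $N^{-1/2-s/n}$, and [4] shows that this exponent is sharp under bounds on the output weights. Siegel [5], extending discrepancy methods of Matoušek, proved the same rate in the uniform norm. These results give $K^{-1/2-s/n}$ for $K$ blocks, and we know of no better earlier upper bound for $\mathcal V_k$, even with arbitrary profiles.

Theorem 2 of the appendix settles the mean square problem:
$$E_2(K,N)\asymp K^{-\frac12-\frac{s}{n-1}}+N^{-\frac12-\frac sn}.$$
So the optimal rate for $N$ nodes can be reached with
$$K\asymp N^{\,1-\frac{2k+1}{n(n+2k)}}$$
directions, and with no smaller order. For steps this number is $N^{1-1/n^2}$. The directions must depend on the target. If they are fixed beforehand, as in [1], the best error with unlimited blocks has order $K^{-s/(n-1)}$, which is worse by the factor $\sqrt K$.

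The lower bounds all come from a rank estimate, Theorem 1. The bound in $K$ can also be extracted from the work of Oskolkov [6] and of Konovalov, Leviatan and Maiorov [7] on radial functions, by averaging a node over the sphere. We give a direct argument because it also covers fixed directions, and gives the bound in $N$ without logarithms or restrictions on weights. The upper bound in $\mathcal L_2$ applies the local interpolation of [4] at two scales.

Our main result, Theorem 5, is that large blocks give the same gain at every point. For $k\ge1$ and every $\varepsilon>0$,
$$c\,K^{-\frac12-\frac s{n-1}}\le E_\infty(K,\infty)\le C_\varepsilon K^{-\frac12-\frac s{n-1}+\varepsilon}.$$
This needs a different construction. The error made by sampling nodes is large at points where many of their hyperplanes nearly meet. Such points do no harm on average, but they govern the maximum. We cut out neighborhoods of these points and pass the excised part of the error through the inverse Radon transform, in coordinates adapted to the directions involved. It comes back as a superposition of ridge functions with much smaller total weight, so a bounded number of repetitions disposes of it. To decide what to cut out, we borrow the distinction between broad and narrow points from Bourgain and Guth [8], polynomial partitioning from Guth and Katz [9] (see also [10]), and the recursion on crossing numbers from partition trees [11].

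These results also apply to sigmoids. A bounded sigmoid with limits $0$ and $1$ tends to $\sigma_0$ as its slope grows. Hence the upper bounds for $k=0$ and $p<\infty$ hold for every such sigmoid, and the lower bounds in $K$ hold for all square-integrable profiles. Take $n=3$, the dimension of the example in [1]. On $\mathcal V_0$, the best prescribed set of $K$ angles gives root mean square error of order $K^{-1/4}$. Freely chosen angles with one step each give $K^{-2/3}$. Freely chosen angles with about $K^{1/8}$ steps each, on average, give $K^{-3/4}$. No further enlargement of the blocks and no other activation improves this order.

Three questions are left open: whether $\varepsilon$ can be removed from Theorem 5, how many nodes the uniform rate requires, and what happens for $k=0$ in the uniform norm.

## Appendix

### BOUNDS IN MEAN SQUARE

Throughout, $n\ge2$. In this part, the constants implied by $\lesssim$ and $\asymp$ depend only on $n$ and $k$.

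Let $C_\ell$ be the Gegenbauer polynomial of degree $\ell$ and parameter $n/2$. Let $U_\ell$ be the multiple of $C_\ell$ for which $U_\ell(\mathbf u\cdot\mathbf x)$ has norm one in $\mathcal L_2(\mathcal B)$ when $|\mathbf u|=1$. We use three standard facts (see [12]).

- $U_\ell(\mathbf u\cdot\mathbf x)$ is orthogonal on $\mathcal B$ to all polynomials of lower degree.
- The inner product of $U_\ell(\mathbf u\cdot\mathbf x)$ and $U_\ell(\mathbf v\cdot\mathbf x)$ is $C_\ell(\mathbf u\cdot\mathbf v)/C_\ell(1)$, and $C_\ell(1)\asymp\ell^{n-1}$.
- $C_\ell(\mathbf u\cdot\mathbf v)$ is the reproducing kernel for homogeneous polynomials of degree $\ell$ on $\mathbf S^{n-1}$ with its probability measure.

By the Schwarz inequality, for any such homogeneous polynomial $P$ and any unit vectors $\mathbf w_\nu$,
$$\Big|\sum_\nu c_\nu P(\mathbf w_\nu)\Big|\lesssim \ell^{(n-1)/2}\,\|P\|_{\mathcal L_2(\mathbf S^{n-1})}\Big\|\sum_\nu c_\nu U_\ell(\mathbf w_\nu\cdot\mathbf x)\Big\|_2 .\tag{1}$$

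**THEOREM 1**

*Let $D\ge1$, and let $\mathbf v_1,\dots,\mathbf v_M$ be unit vectors such that the angle between any two has sine at least $1/D$. Let $|\beta_j|\le\frac12$ and $\epsilon_j=\pm1$. If $G$ is a sum of at most $M/4$ ridge functions, each in $\mathcal L_2(\mathcal B)$, then*
$$\Big\|\sum_{j=1}^M\epsilon_j\sigma_k(\mathbf v_j\cdot\mathbf x-\beta_j)-G\Big\|_2\gtrsim M^{1/2}D^{-s}.$$

**PROOF**

Expand every profile in the $U_\ell$. The error becomes an orthogonal sum of terms
$$e_\ell=\sum_\nu c_\nu(\ell)\,U_\ell(\mathbf w_\nu\cdot\mathbf x),$$
where $\mathbf w_j=\mathbf v_j$ for $j\le M$ and the remaining $\mathbf w_\nu$ are the directions of $G$.

We first estimate $c_j(\ell)$ for $j\le M$. Let $p_\ell^\lambda$ be the orthonormal polynomials for the weight $(1-t^2)^{\lambda-1/2}$. Up to sign and a constant factor,
$$c_j(\ell)=\int_{\beta_j}^1(t-\beta_j)^k\,p_\ell^{n/2}(t)(1-t^2)^{(n-1)/2}dt.$$
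Integrate by parts, using $k+1$ times the identity
$$-\frac d{dt}\big[(1-t^2)^{\lambda+1/2}p_{\ell-1}^{\lambda+1}\big]=\sqrt{\ell(\ell+2\lambda)}\,(1-t^2)^{\lambda-1/2}p_\ell^\lambda .$$
This gives $|c_j(\ell)|\asymp\ell^{-k-1}|p_{\ell-k-1}^{n/2+k+1}(\beta_j)|$ for $\ell>k$. Darboux's formula [13, Theorem 8.21.8] says that, uniformly for $\pi/3\le\theta\le2\pi/3$,
$$p_\ell^\lambda(\cos\theta)=\sqrt{2/\pi}\,(\sin\theta)^{-\lambda}\cos\big((\ell+\lambda)\theta-\lambda\pi/2\big)+O(1/\ell).$$
For such $\theta$, one of any two consecutive cosines has modulus at least $\frac12$. So among any two consecutive large degrees there is one, $\ell$, for which
$$|c_j(\ell)|\gtrsim\ell^{-k-1}\quad\text{for at least }M/2\text{ indices }j\le M.\tag{2}$$

For an integer $q\ge D$, put $r=\lfloor q/n\rfloor$ and
$$P_q(\cos\theta)=\Big(\frac{\sin(r+1)\theta}{(r+1)\sin\theta}\Big)^n(\cos\theta)^{q-rn}.$$
This polynomial has degree $q$ and the parity of $q$. Thus $P_q(\mathbf v\cdot\mathbf u)$ agrees on the sphere with a homogeneous polynomial of degree $q$ in $\mathbf u$. Also $P_q(1)=1$ and $|P_q(\cos\theta)|\le\min\{1,(n/(q\sin\theta))^n\}$. For $\rho\ge1$, at most $C\rho^{n-1}$ of the $\mathbf v_j$ make an angle of sine at most $\rho/D$ with a given vector. Summing over dyadic shells, and integrating for the last bound, we obtain
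$$\sum_{j\ne i}|P_q(\mathbf v_i\cdot\mathbf v_j)|\lesssim (D/q)^n,\qquad \sum_j|P_q(\mathbf v_j\cdot\mathbf u)|\lesssim1,\qquad\int|P_q(\mathbf v\cdot\mathbf u)|\,d\mathbf u\lesssim q^{1-n}.\tag{3}$$

Let $\ell\ge C_1D$, with $C_1$ a large constant, and write $\ell=q+q'$ with $|q-q'|\le1$. Define
$$X_{ij}=\sum_\nu c_\nu(\ell)P_q(\mathbf v_i\cdot\mathbf w_\nu)P_{q'}(\mathbf v_j\cdot\mathbf w_\nu),\qquad P(\mathbf u)=\sum_{i,j\le M}X_{ij}P_q(\mathbf v_i\cdot\mathbf u)P_{q'}(\mathbf v_j\cdot\mathbf u).$$
The Schwarz inequality and (3) give $P(\mathbf u)^2\lesssim\sum X_{ij}^2|P_q(\mathbf v_i\cdot\mathbf u)|$. Hence $\|P\|^2\lesssim\ell^{1-n}\|X\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_\nu c_\nu(\ell)P(\mathbf w_\nu)=\|X\|_F^2$, inequality (1) yields $\|X\|_F\lesssim\|e_\ell\|_2$.

By (3), the symmetric matrices $Y=(P_q(\mathbf v_i\cdot\mathbf v_j))$ and $Y'=(P_{q'}(\mathbf v_i\cdot\mathbf v_j))$ are within $\frac12$ of the identity in operator norm. Each direction of $G$ contributes a matrix of rank at most one to $X$, so
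$$Y^{-1}X\,Y'^{-1}=\operatorname{diag}(c_1(\ell),\dots,c_M(\ell))+(\text{a matrix of rank}\le M/4).$$
When (2) holds, the Eckart–Young theorem therefore gives $\|e_\ell\|_2^2\gtrsim M\ell^{-2k-2}$. The sum over all such $\ell\ge C_1D$ is $\gtrsim MD^{-2k-1}$. ■

**THEOREM 2**

*For $1\le K\le N$,*
$$E_2(K,N)\asymp K^{-1/2-s/(n-1)}+N^{-1/2-s/n}.$$
*If the $K$ directions must be chosen independently of $f\in\mathcal V_k$ and $N$ is unlimited, the least worst-case error is $\asymp K^{-s/(n-1)}$. Both lower bounds in $K$ hold even if the blocks are arbitrary ridge functions in $\mathcal L_2(\mathcal B)$.*

**PROOF**

*Lower bounds in $K$.* Choose $M=4K$ directions as in Theorem 1 with $D\asymp K^{1/(n-1)}$. The average of the corresponding nodes is in $\mathcal V_k$, and its distance from every sum of $K$ ridge functions is $\gtrsim M^{-1/2}D^{-s}$.

If the $K$ directions are fixed, the approximants form a linear space. Squaring the bound of Theorem 1 and averaging over signs shows that the squared distances of the $M$ nodes from this space have sum $\gtrsim MD^{-2s}$. So one node is at distance $\gtrsim D^{-s}$.

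*Lower bound in $N$.* Send $f(\mathbf x)$ to $t^kf(\mathbf z/t)$, regarded as a function on the unit ball centered at $(\mathbf z,t)=(\mathbf 0,2)$ in $\mathbb R^{n+1}$. This map is bounded in $\mathcal L_2$, and it takes a net with $N$ nodes to a sum of $N$ ridge functions. It takes $(1+\beta^2)^{-k/2}\sigma_k(\mathbf u\cdot\mathbf x-\beta)$ to
$$\sigma_k\Big(\mathbf v\cdot(\mathbf z,t-2)-\frac{2\beta}{\sqrt{1+\beta^2}}\Big),\qquad\mathbf v=\frac{(\mathbf u,-\beta)}{\sqrt{1+\beta^2}}.$$
The vectors $\mathbf v$ with $|\beta|\le\frac14$ cover a cap of $\mathbf S^n$. Choose $4N$ of them with $D\asymp N^{1/n}$, average the nodes, and apply Theorem 1 in dimension $n+1$.

*Upper bounds.* By homogeneity, each node in the definition of $\mathcal V_k$ is a multiple, by a factor at most one, of some $\phi=\sigma_k(\mathbf w\cdot\mathbf x-\beta)$ with $\|\mathbf w\|_\infty=1$ and $|\beta|\le2\sqrt n$. Hold fixed a coordinate of $\mathbf w$ equal to $\pm1$. In the other $n$ parameters, including $\beta$, apply tensor product Lagrange interpolation of degree $k$ at $(k+1)^n$ neighboring points of $M^{-1}\mathbb Z^n$. The result $I_M\phi$ is a combination of boundedly many nodes with bounded coefficients. As $\phi$ varies, it uses in total $\lesssim M^n$ nodes in $\lesssim M^{n-1}$ directions.

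If $|\mathbf w\cdot\mathbf x-\beta|>C/M$, the function being interpolated is a polynomial of degree at most $k$ in the parameters, and $I_M\phi(\mathbf x)=\phi(\mathbf x)$. Otherwise both values are $O(M^{-k})$. Therefore
$$\|\phi-I_M\phi\|_2\lesssim M^{-s}.\tag{4}$$
Let $D=\lceil K^{1/(n-1)}\rceil$. Replacing each $\phi$ by $I_D\phi$ in the integral for $f$ gives error $\lesssim D^{-s}$ with $\lesssim K$ fixed directions.

For free directions, let $M=\min(D,\lceil N^{1/n}\rceil)$ and write
$$\phi=I_M\phi+(I_D\phi-I_M\phi)+(\phi-I_D\phi).$$
Integrate the first term exactly. Estimate the integral of the second by $N$ independent samples from $|\mu|/\|\mu\|$, and that of the third by $K$ samples. By (4), the root mean square errors are $\lesssim N^{-1/2}M^{-s}$ and $\lesssim K^{-1/2}D^{-s}$, and the former vanishes if $M=D$. Only the last $K$ samples introduce directions outside the two grids. So the net has $\lesssim K$ directions and $\lesssim M^n+N+K\lesssim N$ nodes. To finish, divide $K$ and $N$ by a constant, using the zero net when $K$ is bounded. ■

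### BOUNDS AT EVERY POINT

Put $d=n-1$. Constants may now also depend on the fixed parameters $m,\gamma,A,p,\varepsilon$ introduced below. We write $H^m$ for the $\mathcal L_2$ Sobolev space of order $m$. If $m\ge2$ and $\|g\|_{H^m(\mathbb R)}\le1$, then $|g|\le 1$ and $|g'|\le1$.

We need polynomial partitioning in the following form [9], [10]. Given a finite measure with a density on $\mathbb R^d$ and an integer $D\ge1$, there is a nonzero polynomial of degree at most $D$ for which each *cell* carries at most a fraction $C_dD^{-d}$ of the mass. Here a cell is a connected component of the complement of the zero set. By [14], applied in $\mathbb R^d$ and in a hyperplane, there are at most $C_dD^d$ cells, and each hyperplane meets at most $C_dD^{d-1}$ of them.

The next theorem splits a random ridge function into a part with small variance at every point and parts that are small in a Sobolev norm on all of $\mathbb R^n$.

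**THEOREM 3**

*Let $m\ge n+2$, $0<\gamma<1/(2d)$, $Q\ge2$ and $L\ge1$. Let $\tau$ be a probability measure on pairs $\omega=(g,\mathbf v)$, where $g$ ranges over a finite subset of the unit ball of $H^m(\mathbb R)$, and $\mathbf v\in[-2,2]^d$ has density at most $L$. Put $\phi_\omega(\mathbf x)=g((1,\mathbf v)\cdot\mathbf x)$.*

*Then there is a finite family of sets $\Omega$ of pairs with $\sum\tau(\Omega)\lesssim\log Q$, and there are invertible matrices $T_\Omega$ with $\|T_\Omega\|\lesssim1$, such that for almost every $\omega$*
$$\phi_\omega(\mathbf x)=a_\omega(\mathbf x)+\sum_{\Omega\ni\omega}b_{\omega,\Omega}(T_\Omega\mathbf x)\qquad(\mathbf x\in\mathbb R^n),$$
*where $|a_\omega|\le1$, $|\nabla a_\omega|\lesssim\log Q$, and*
$$\sup_{\mathbf x}\int a_\omega(\mathbf x)^2d\tau\lesssim Q^{-1/d+2\gamma}L^\gamma,\tag{5}$$
$$\|b_{\omega,\Omega}\|_{H^{m-1}(\mathbb R^n)}^2\lesssim Q\,\tau(\Omega)(\log Q)^{2m}.\tag{6}$$

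**PROOF**

Put $\alpha=1-1/d+\gamma$ and $\delta=1/d-2\gamma$, so that $\alpha+\gamma=1-\delta$. Choose in turn a large integer $D$, a small $\theta\in(0,\frac12]$ and a small $\kappa>0$, all depending only on $d$ and $\gamma$, such that
$$C_dD^{-d}\le\tfrac12,\qquad 2C_dD^{d-1}(C_dD^{-d})^\alpha+C_dD^d\theta^\alpha\le\tfrac12,\qquad\kappa^\gamma+(1-\theta)^\alpha\le1.\tag{7}$$
This is possible because $d-1-d\alpha=-d\gamma<0$.

*A tree of directions.* Each vertex of the tree is a set $\Omega$ of pairs, together with a convex body $W_\Omega\subset\mathbb R^d$ containing their vectors $\mathbf v$. The root consists of all pairs, with body $[-2,2]^d$. A slab $S$ is the closed region between two parallel hyperplanes of $\mathbb R^d$. Call it *thin* for $\Omega$ if $|S\cap W_\Omega|\le\kappa|W_\Omega|$, where bars denote volume. A vertex with $\tau(\Omega)\le1/Q$ is a leaf. Other vertices are split in one of two ways.

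- Type I: some thin slab $S$ contains $\mathbf v$ for at least a fraction $\theta$ of the mass of $\Omega$. One child is a set of such pairs with mass exactly $\theta\tau(\Omega)$, and its body is $S\cap W_\Omega$. The other child is the rest of $\Omega$, with body $W_\Omega$.
- Type II: there is no such slab. Apply polynomial partitioning of degree $D$ to the distribution of $\mathbf v$ on $\Omega$. Each cell of positive mass gives a child, with body $W_\Omega$.

We discard null sets. A child has at most $1-\theta$ times the mass of its parent. So the depth is $\lesssim\log Q$, and $\sum\tau(\Omega)\lesssim\log Q$. Define
$$\Phi(\Omega)=Q^{-\delta}L^\gamma\,\tau(\Omega)^\alpha|W_\Omega|^\gamma .$$
Since $\tau(\Omega)\le L|W_\Omega|$, we have
$$\Phi(\Omega)\ge\tau(\Omega)\,(Q\tau(\Omega))^{-\delta}.\tag{8}$$

*Coordinates.* By John's theorem, an affine change of variable $\mathbf v\mapsto\mathbf v'$ places $W_\Omega$ between the balls of radii $1/d$ and $1$ about the origin. Define $\mathbf y=T_\Omega\mathbf x$ by requiring $(1,\mathbf v)\cdot\mathbf x=(1,\mathbf v')\cdot\mathbf y$ for all $\mathbf v$. Then
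$$|T_\Omega\mathbf x|\asymp\max_{\mathbf v\in W_\Omega}|(1,\mathbf v)\cdot\mathbf x|,$$
with constants depending only on $d$. The bodies are nested, so
$$\|T_\Omega\|\lesssim1,\qquad\|T_{\Omega'}T_\Omega^{-1}\|\lesssim1\quad\text{for every descendant }\Omega'\text{ of }\Omega.\tag{9}$$
There is also a constant $c_0=c_0(d,\kappa)>0$ such that the closed $c_0$-neighborhood of any hyperplane in the variable $\mathbf v'$ is a thin slab.

*Cutoffs.* For a vertex of type II, call $\mathbf x$ *broad* if
$$\int_{\Omega\cap\{\mathbf v\notin S\}}\phi_\omega(\mathbf x)^2d\tau>\tfrac12\Phi(\Omega)\quad\text{for every thin slab }S.\tag{10}$$
In the coordinates $\mathbf y$, mollify the indicator of the open $\frac12$-neighborhood of the broad set with a fixed kernel of radius $\frac14$. The result $\chi_\Omega$ takes values in $[0,1]$, equals one at broad points, and is supported within $\mathbf y$-distance $\frac34$ of them. Its $\mathbf y$-derivatives of each order are bounded by constants. For all other vertices put $\chi_\Omega=0$. Define
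$$a_\omega=\phi_\omega\prod_{\Omega\ni\omega}(1-\chi_\Omega),\qquad b_{\omega,\Omega}\circ T_\Omega=\phi_\omega\,\chi_\Omega\prod_{\omega\in\Omega'\subsetneq\Omega}(1-\chi_{\Omega'}).$$
The required decomposition follows by telescoping. Clearly $|a_\omega|\le1$, and (9) gives the bound on $\nabla a_\omega$.

*Proof of (5).* Fix $\mathbf x$ and put
$$V(\Omega)=\int_\Omega\phi_\omega(\mathbf x)^2\prod_{\omega\in\Omega'\subseteq\Omega}(1-\chi_{\Omega'}(\mathbf x))^2\,d\tau .$$
We show that $V\le\Phi$ by induction from the leaves. At the root this gives (5).

At a leaf, $V(\Omega)\le\tau(\Omega)\le\Phi(\Omega)$ by (8). At a vertex of type I, the values of $\Phi$ at the two children add up to at most $(\kappa^\gamma+(1-\theta)^\alpha)\Phi(\Omega)\le\Phi(\Omega)$.

At a vertex of type II, $V(\Omega)=0$ if $\mathbf x$ is broad. Otherwise take a thin slab $S$ violating (10). The children whose cells miss $S$ contribute at most $\frac12\Phi(\Omega)$ in total. Every other cell, being connected, either meets a boundary hyperplane of $S$ or lies inside $S$. There are at most $2C_dD^{d-1}$ cells of the first kind, each with mass fraction at most $C_dD^{-d}$. There are at most $C_dD^d$ of the second kind, each with mass fraction below $\theta$ because $\Omega$ is not of type I. By induction and (7), these children also contribute at most $\frac12\Phi(\Omega)$.

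*Proof of (6).* Fix a vertex $\Omega$ of type II, and let $Z$ be the support of $\chi_\Omega$ in the coordinates $\mathbf y$. For $\omega=(g,\mathbf v)\in\Omega$, put
$$g^*(t)=\sum_{i<m}\ \max_{|t'-t|\le2}|g^{(i)}(t')|^2,\qquad \phi^*_\omega(\mathbf y)=g^*((1,\mathbf v')\cdot\mathbf y).$$
The Sobolev inequality on intervals gives $\int g^*\lesssim1$. By (9) and the product rule, for $\omega_0\in\Omega$,
$$\|b_{\omega_0,\Omega}\|_{H^{m-1}}^2\lesssim(\log Q)^{2m}\int_Z\phi^*_{\omega_0}\,d\mathbf y.\tag{11}$$
Each $\mathbf y\in Z$ is within distance one of a broad point, and $|(1,\mathbf v')|\le2$. Hence (10) holds with $\phi^*_\omega(\mathbf y)$ in place of $\phi_\omega(\mathbf x)^2$.

Let $\Gamma$ be the set of $(\omega_1,\dots,\omega_d)\in\Omega^d$ such that each $\mathbf v_i'$ is farther than $c_0$ from the affine span of $\mathbf v'_0,\dots,\mathbf v'_{i-1}$. Each of these spans lies in a hyperplane, whose $c_0$-neighborhood is thin. Integrating successively in $\omega_d,\dots,\omega_1$ therefore gives
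$$\int_\Gamma\prod_{i=1}^d\phi^*_{\omega_i}(\mathbf y)\,d\tau^d\ge(\Phi(\Omega)/2)^d\qquad(\mathbf y\in Z).\tag{12}$$
On $\Gamma$, the $n$ vectors $(1,\mathbf v'_0),\dots,(1,\mathbf v'_d)$ have determinant at least $c_0^d$ in modulus. A linear change of variables gives
$$\int_{\mathbb R^n}\prod_{i=0}^d\phi^*_{\omega_i}(\mathbf y)\,d\mathbf y\le c_0^{-d}\prod_{i=0}^d\int g_i^*\lesssim1.$$
Multiply (12) by $\phi^*_{\omega_0}$ and integrate over $Z$. Using (8) and $Q\tau(\Omega)>1$, we find
$$\int_Z\phi^*_{\omega_0}\,d\mathbf y\lesssim\Big(\frac{\tau(\Omega)}{\Phi(\Omega)}\Big)^d\le(Q\tau(\Omega))^{d\delta}\le Q\tau(\Omega).$$
With (11), this proves (6). ■

For $R\ge1$, let $\mathcal A(m,R)$ be the closed convex hull in $C(\mathcal B)$ of the *atoms* $g(\mathbf w\cdot\mathbf x)$ with $\|g\|_{H^m(\mathbb R)}\le1$ and $|\mathbf w|\le R$. The inverse Radon transform returns the excised parts to a class of this kind. Indeed, let $B\in H^{m-1}(\mathbb R^n)$ with $m\ge n+2$. Fourier inversion in polar coordinates gives the filtered back-projection formula
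$$B(\mathbf y)=\int_{\mathbf S^{n-1}}h_{\mathbf u}(\mathbf u\cdot\mathbf y)\,d\mathbf u,\qquad \widehat{h_{\mathbf u}}(\rho)=c_n|\rho|^{n-1}\widehat B(\rho\mathbf u),$$
where hats denote Fourier transforms. By Plancherel's theorem,
$$\int\|h_{\mathbf u}\|_{H^{m-n}}^2d\mathbf u\lesssim\int|\widehat B(\xi)|^2|\xi|^{n-1}(1+|\xi|^2)^{m-n}d\xi\lesssim\|B\|_{H^{m-1}}^2 .$$
Consequently
$$B(T\mathbf x)\in C\|B\|_{H^{m-1}}\,\mathcal A(m-n,R)\qquad\text{whenever }\|T\|\le R.\tag{13}$$

**THEOREM 4**

*For every $A\ge1$ and $\varepsilon>0$ there are $m$ and $C$ with the following property. For $K\ge2$, each $F\in\mathcal A(m,K^A)$ is uniformly within $CK^{-1/2-1/(2d)+\varepsilon}$ on $\mathcal B$ of a sum of at most $CK\log K$ continuous ridge functions.*

**PROOF**

We may assume that $K$ is large. Fix $0<\gamma<1/(2d)$ with $\gamma(3+(A+2)d)\le\varepsilon$. We claim that if $m\ge n+2$ and $R\le K^{A+1}$, then every $F\in\mathcal A(m,R)$ can be written as
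$$F=G+e+F',\qquad\|e\|_\infty\lesssim K^{-1/2-1/(2d)+\varepsilon},\qquad F'\in CK^{-\gamma/3}\mathcal A(m-n,CR),\tag{14}$$
where $G$ is a sum of $\lesssim K\log K$ continuous ridge functions. The theorem follows by starting from $m=n\lceil3/\gamma\rceil+2$ and applying (14) to the successive remainders $\lceil3/\gamma\rceil$ times. The final remainder is $O(1/K)$, which is within the allowed error because $d\ge1$.

To prove (14), first replace $F$ by a finite convex combination of atoms, with error $1/K$. After a largest coordinate of $\mathbf w$ is moved to the first position, each atom can be rewritten on $\mathcal B$ as
$$C\,g(\lambda(1,\mathbf v)\cdot\mathbf x),\qquad\|g\|_{H^m}\le1,\quad\mathbf v\in[-1,1]^d,$$
where $\lambda\in[1,R]$ is a power of two. When $\|\mathbf w\|_\infty\ge1$, this needs only a bounded dilation of the profile and possibly a reflection. Otherwise take $\lambda=1$ and multiply the dilated profile by a fixed smooth cutoff equal to one on $[-\sqrt n,\sqrt n]$.

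There are $\lesssim\log K$ choices of the coordinate and of $\lambda$. By convexity, it suffices to treat one choice using $K$ ridge functions. Spread each $\mathbf v$ uniformly over a cube of side $1/(\lambda K)$ centered at it. At the cost of an error $O(1/K)$, we now have
$$F(\mathbf x)=\int\phi_\omega(\lambda\mathbf x)\,d\tau,$$
with $\tau$ as in Theorem 3 and $L=(\lambda K)^d\le K^{(A+2)d}$.

Apply Theorem 3 with $Q=K^{1-\gamma}$. Draw $\omega_1,\dots,\omega_K$ independently from $\tau$, and let $G(\mathbf x)=K^{-1}\sum_i\phi_{\omega_i}(\lambda\mathbf x)$. Then
$$F(\mathbf x)-G(\mathbf x)=e(\mathbf x)+\sum_\Omega B_\Omega(\lambda T_\Omega\mathbf x),$$
where
$$e(\mathbf x)=\int a_\omega(\lambda\mathbf x)\,d\tau-\frac1K\sum_ia_{\omega_i}(\lambda\mathbf x),\qquad B_\Omega=\int_\Omega b_{\omega,\Omega}\,d\tau-\frac1K\sum_{i:\,\omega_i\in\Omega}b_{\omega_i,\Omega}.$$

By (5) and the choice of $\gamma$, the variance of $a_\omega(\lambda\mathbf x)$ is $\lesssim K^{-1/d+\varepsilon}$ at every point. These functions are bounded by one and have Lipschitz constant $\lesssim\lambda\log K$. So, up to an error $1/K$, it is enough to bound $e$ at $K^{O(1)}$ points of $\mathcal B$. Bernstein's inequality and a union bound show that, with probability at least $3/4$,
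$$\|e\|_\infty\lesssim\sqrt{K^{-1-1/d+\varepsilon}\log K}+\frac{\log K}K\lesssim K^{-1/2-1/(2d)+\varepsilon}.$$

By (6) and independence, $\mathbb E\|B_\Omega\|_{H^{m-1}}^2\lesssim(Q/K)\,\tau(\Omega)^2(\log K)^{2m}$. Hence
$$\mathbb E\sum_\Omega\|B_\Omega\|_{H^{m-1}}\lesssim K^{-\gamma/2}(\log K)^{m+1}\lesssim K^{-\gamma/3}.$$
By Markov's inequality, some sample satisfies both this bound, with a larger constant, and the bound on $e$. For that sample, (13) gives (14). ■

It remains to separate a node into a smooth part and a series of atoms.

**THEOREM 5**

*Let $n\ge2$, let $k\ge0$ be an integer, and let $2\le p\le\infty$, with $p<\infty$ if $k=0$. For every $\varepsilon>0$ there are $c=c(n,k)>0$ and $C=C(n,k,p,\varepsilon)$ such that, for all $K\ge1$,*
$$c\,K^{-\frac12-\frac{2k+1}{2(n-1)}}\le E_p(K,\infty)\le C\,K^{-\frac12-\frac{2k+1}{2(n-1)}+\varepsilon}.$$

**PROOF**

The lower bound follows from Theorem 2, since $p\ge2$.

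For the upper bound, assume that $K$ is large and $\varepsilon<1/d$. Errors of size $O(K^{-k-1})$ are acceptable, because $\frac12+\frac sd\le k+1$. Choose $A\ge1$ with $A(k+1/p)\ge k+1$. Put $\lambda_j=2^jK^{1/d-\varepsilon}$, and let $J\lesssim\log K$ be the least index with $\lambda_J\ge K^A$. Let $\zeta$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. The function $\psi(t)=\sigma_k(t)(\zeta(t)-\zeta(2t))$ is smooth and compactly supported, and
$$\sigma_k(t)=\sigma_k(t)(1-\zeta(\lambda_0t))+\sum_{j=0}^{J-1}\lambda_j^{-k}\psi(\lambda_jt)+\sigma_k(t)\zeta(\lambda_Jt).$$
Substitute $t=\mathbf u\cdot\mathbf x-\beta$, and integrate against the measure $\mu$ representing $f\in\mathcal V_k$.

The first term has $r$th derivative $O_r(\lambda_0^r)$ on $[-3,3]$. By Jackson's theorem, it is within $O_r(K^{-\varepsilon r})$ of a polynomial of degree $D=\lceil K^{1/d}\rceil$. Take $r\ge(k+1)/\varepsilon$. Integration against $\mu$ gives a polynomial of degree at most $D$ in $\mathbf x$, and every such polynomial is a sum of $\binom{D+d}d\lesssim K$ ridge polynomials [15, Chapter 5].

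The last term is $O(\lambda_J^{-k})$ and is supported in a slab of width $O(1/\lambda_J)$. Its integral therefore has $\mathcal L_p$ norm $\lesssim\lambda_J^{-k-1/p}\le K^{-k-1}$, and we discard it.

For each $j<J$, the function $\int\psi(\lambda_j(\mathbf u\cdot\mathbf x-\beta))\,d\mu$ lies in $\|\psi\|_{H^m}\mathcal A(m,K^A)$, so Theorem 4 applies to it. Altogether we obtain a sum of $\lesssim K(\log K)^2$ continuous ridge functions whose distance from $f$ in $\mathcal L_p(\mathcal B)$ is
$$\lesssim K^{-k-1}+J\lambda_0^{-k}K^{-1/2-1/(2d)+\varepsilon}\lesssim K^{-1/2-s/d+(k+2)\varepsilon}.$$

Each continuous profile is a uniform limit on $[-1,1]$ of finite combinations of translates of $\sigma_k$. So each ridge function can be replaced by one block, with arbitrarily small additional error. Finally, replace $K$ by a small multiple of $K/(\log K)^2$, and start from a smaller $\varepsilon$ to absorb the logarithms and the factor $k+2$. ■
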